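# A short proof of global error bounds for even-order TCP and VTCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the two-sided residual estimate of Shen, He and Liu for even-order tensor complementarity problems (TCP). Both sides follow from one observation: each component of the residual lies between the corresponding increments of the two complementary maps. The proof uses no external result and replaces the factor $1+\|\mathcal H\|_\infty$ by $\max\{1,\|\mathcal H\|_\infty\}$. It also covers vertical problems (VTCP) with two even orders. The upper estimates bound the error when the structural constant in their denominators is positive. We show that, contrary to an earlier assertion, the TCP constant vanishes for every strong $P$-tensor of even order $m\ge4$ and dimension $n\ge2$. For these tensors no finite factor depending only on the tensor can repair the linear upper estimate, and we prove a Hölder estimate in its place.

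**Keywords:** global error bound; natural residual; tensor complementarity problem; strong $P$-tensor

**Mathematics Subject Classification:** 90C33, 15A69

## 1. Introduction

Given a tensor $\mathcal H\in\mathbb R^{[m,n]}$ and a vector $\mathbf b\in\mathbb R^n$, the tensor complementarity problem TCP$(\mathcal H,\mathbf b)$ asks for $\mathbf u\in\mathbb R^n$ with

$$\mathbf u\ge\mathbf 0,\qquad \mathcal H\mathbf u^{m-1}+\mathbf b\ge\mathbf 0,\qquad \mathbf u^\top(\mathcal H\mathbf u^{m-1}+\mathbf b)=0.\tag{1}$$

The problem goes back to Song and Qi [1], and for $m=2$ it is the linear complementarity problem (LCP) [2]. Bai *et al.* [3] proved that it has exactly one solution when $\mathcal H$ is a strong $P$-tensor. The vertical problem VTCP$(\overline{\mathcal H},\overline{\mathbf b})$ has data $\overline{\mathcal H}=\{\mathcal H_1,\mathcal H_2\}$ and $\overline{\mathbf b}=\{\mathbf b_1,\mathbf b_2\}$, where $\mathcal H_k\in\mathbb R^{[m_k,n]}$ and $\mathbf b_k\in\mathbb R^n$. It asks for $\mathbf u$ with

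$$\mathcal H_k\mathbf u^{m_k-1}+\mathbf b_k\ge\mathbf 0\quad(k=1,2),\qquad(\mathcal H_1\mathbf u^{m_1-1}+\mathbf b_1)^\top(\mathcal H_2\mathbf u^{m_2-1}+\mathbf b_2)=0.\tag{2}$$

The main theorem of Shen, He and Liu [4, Theorem 3.1] concerns a strong $P$-tensor of even order and the solution $\mathbf u_*$ of (1). It states that, for all $\mathbf u\in\mathbb R^n$,

$$\frac{\|\overline{\mathbf v}\|_\infty^{m-1}}{\max\{1,\|\mathcal H\|_\infty\}}\le\|\mathbf u^{m-1}-\mathbf u_*^{m-1}\|_\infty\le\frac{1+\|\mathcal H\|_\infty}{C_1(\mathcal H)}\,\|\overline{\mathbf v}\|_\infty^{m-1}.\tag{3}$$

The residual $\overline{\mathbf v}$ and the constant $C_1(\mathcal H)$ are defined in Section 2.

Two earlier methods are closest to ours. The first was used by Mathias and Pang [5] for the LCP and was carried over to tensors in [4, 6, 7]. It subtracts the residual to form a second complementary pair, compares this pair with the solution through a product, expands the product and estimates the cross terms. In [4], the lower bound then needs a separate argument with four subcases.

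The second method is due to Chen and Xiang [8]. For an LCP with matrix $M$, they write the residual as $(I-D+DM)(\mathbf u-\mathbf u_*)$, where $D$ is diagonal with entries in $[0,1]$. They invert these matrices and compare the norms of the inverses with the Mathias–Pang constant. The improved factor $\max\{1,\|M\|_\infty\}$ in the matrix case is theirs. This method is applied in [4] only to tensor maps that are linear in the componentwise powers of $\mathbf u$.

Our proof keeps only the scalar fact behind the Chen–Xiang identity: a component of the residual lies between two increments. That fact is not new, and its zero-residual case also appears in a uniqueness proof of Li and Wu [9, Theorem 4.5]. The simplification is that it gives both sides of (3) at once, with no auxiliary complementary pair, product expansion or matrix inverse.

One point in (3) needs correction. The inequality $C_1(\mathcal H)>0$ is quoted in [4] from [10], but it fails for every strong $P$-tensor with even $m\ge4$ and $n\ge2$. We therefore prove (3) with denominators cleared, for all tensors of even order. This gives the lower bound in all cases, and the upper bound for every strong $P$-tensor for which its right-hand side is defined.

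Section 2 fixes notation and proves the scalar fact. Section 3 proves the main theorem and then treats the case $C_1(\mathcal H)=0$. Section 4 deals with the VTCP, and Section 5 concludes.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. **The orders $m,m_1,m_2$ are even throughout.** We put $p=m-1$ and $p_k=m_k-1$. These numbers are odd, so the corresponding powers and roots are increasing, sign-preserving functions on $\mathbb R$.

Minima of vectors are taken componentwise, and $\mathbf u^{[s]}=(u_i^s)_{i\in[n]}$. The array $\mathbf u^p$ has entries $u_{i_1}\cdots u_{i_p}$. For an array $Z=(z_{i_1\dots i_p})$ and a coefficient tensor $\mathcal H=(h_{ii_1\dots i_p})$, let

$$(\mathcal HZ)_i=\sum_{i_1,\dots,i_p}h_{ii_1\dots i_p}z_{i_1\dots i_p},\qquad\|Z\|_\infty=\max_{i_1,\dots,i_p}|z_{i_1\dots i_p}|,\qquad\|\mathcal H\|_\infty=\max_i\sum_{i_1,\dots,i_p}|h_{ii_1\dots i_p}|.$$

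The triangle inequality gives

$$\|\mathcal HZ\|_\infty\le\|\mathcal H\|_\infty\|Z\|_\infty.\tag{4}$$

Inequality (4) and all theorems below remain valid if $Z$ is also measured in the row-sum norm. The identity tensor $\mathcal I$ satisfies $\mathcal I\mathbf u^p=\mathbf u^{[p]}$ and $\|\mathcal I\|_\infty=1$.

We say that $r$ *lies between* $x$ and $y$ if $\min\{x,y\}\le r\le\max\{x,y\}$.

**Lemma 2.1.** *Let $a,c\ge0$ with $ac=0$, and let $x,y\in\mathbb R$. Then $\min\{a+x,c+y\}$ lies between $x$ and $y$.*

*Proof.* It is at least $\min\{x,y\}$ because $a,c\ge0$. It is at most $x$ if $a=0$, and at most $y$ if $c=0$. ∎

### 2.1. Definitions for TCP

The residual of (1) at $\mathbf u$ is $\overline{\mathbf v}=\min\{\mathbf u,(\mathcal H\mathbf u^p+\mathbf b)^{[1/p]}\}$. Define

$$\varphi(\mathbf u,\mathbf w)=\max_{i\in[n]}\big(\mathcal I(\mathbf u^p-\mathbf w^p)\big)_i\big(\mathcal H(\mathbf u^p-\mathbf w^p)\big)_i,\qquad C_1(\mathcal H)=\inf_{\mathbf u\ne\mathbf w}\frac{\varphi(\mathbf u,\mathbf w)}{\|\mathbf u^p-\mathbf w^p\|_\infty^2}.$$

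By homogeneity, one may restrict the infimum to $\|\mathbf u^p-\mathbf w^p\|_\infty=1$. Thus $C_1(\mathcal H)$ is the constant of [4]. It is written there as a minimum, but it need not be attained.

**Definition 2.1.** [3] *The tensor $\mathcal H$ is a strong $P$-tensor if $\max_i(u_i-w_i)(\mathcal H\mathbf u^p-\mathcal H\mathbf w^p)_i>0$ whenever $\mathbf u\ne\mathbf w$.*

Since $u_i-w_i$ and $u_i^p-w_i^p$ have the same sign, this says that $\varphi(\mathbf u,\mathbf w)>0$ for $\mathbf u\ne\mathbf w$. In particular, it implies $C_1(\mathcal H)\ge0$.

### 2.2. Definitions for VTCP

Following [4], again with an infimum, we use the residual

$$\underline{\mathbf v}=\min\big\{(\mathcal H_1\mathbf u^{p_1}+\mathbf b_1)^{[1/p_1]},\ (\mathcal H_2\mathbf u^{p_2}+\mathbf b_2)^{[1/p_2]}\big\}$$

and the constant

$$C_2(\overline{\mathcal H})=\inf_{\mathbf u\ne\mathbf w}\frac{\max_i\big(\mathcal H_1(\mathbf u^{p_1}-\mathbf w^{p_1})\big)_i\big(\mathcal H_2(\mathbf u^{p_2}-\mathbf w^{p_2})\big)_i}{\|\mathbf u^{p_1}-\mathbf w^{p_1}\|_\infty\,\|\mathbf u^{p_2}-\mathbf w^{p_2}\|_\infty}.$$

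**Definition 2.2.** [4, 9] *The pair $\overline{\mathcal H}$ is a strong $VP$-tensor if the numerator above is positive whenever $\mathbf u\ne\mathbf w$.*

## 3. Global error bounds for TCP

For a solution $\mathbf u_*$ of (1) and a trial vector $\mathbf u$, write

$$E=\|\mathbf u^p-\mathbf u_*^p\|_\infty,\qquad\rho=\|\overline{\mathbf v}\|_\infty^p,\qquad L=\max\{1,\|\mathcal H\|_\infty\}.$$

**Theorem 3.1.** *Let $m$ be even, let $\mathcal H\in\mathbb R^{[m,n]}$, and let $\mathbf u_*$ solve TCP$(\mathcal H,\mathbf b)$. Then every $\mathbf u\in\mathbb R^n$ satisfies*

$$\rho\le LE\qquad\text{and}\qquad C_1(\mathcal H)\,E\le L\rho.\tag{5}$$

*In particular, the lower bound in (3) holds. If $C_1(\mathcal H)>0$, so does the upper bound, even with $L$ in place of $1+\|\mathcal H\|_\infty$.*

*Proof.* Put

$$\mathbf x=\mathcal I(\mathbf u^p-\mathbf u_*^p),\qquad\mathbf y=\mathcal H(\mathbf u^p-\mathbf u_*^p),\qquad\mathbf r=\overline{\mathbf v}^{[p]}=\min\{\mathbf u_*^{[p]}+\mathbf x,\ (\mathcal H\mathbf u_*^p+\mathbf b)+\mathbf y\}.$$

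By (4), $|x_i|,|y_i|\le LE$. By (1) and Lemma 2.1, $r_i$ lies between $x_i$ and $y_i$. Hence $\rho=\|\mathbf r\|_\infty\le LE$.

If $x_iy_i>0$, then the one of $x_i,y_i$ nearer to zero has modulus at most $|r_i|\le\rho$, so $x_iy_i\le\rho\cdot LE$. This is also true if $x_iy_i\le0$. Therefore

$$C_1(\mathcal H)E^2\le\varphi(\mathbf u,\mathbf u_*)=\max_i x_iy_i\le L\rho E.\tag{6}$$

Division by $E$ finishes the proof, the case $E=0$ being trivial. ∎

**Remark 3.1.** The solutions, the residual and $C_1(\mathcal H)$ depend on $\mathcal H$ only through the map $\mathbf u\mapsto\mathcal H\mathbf u^p$. Applying Theorem 3.1 to the partially symmetric tensor with the same map gives the corresponding form of [4, Theorem 3.2].

**Remark 3.2.** Both inequalities in (5) can be equalities. Take $n=1$, $\mathcal H=(h)$ with $h>0$, and $b=0$. Then $u_*=0$ and $C_1(\mathcal H)=h$. Equality holds in the first at $u=-1$ and in the second at $u=1$.

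The proof of the main theorem is complete. The rest of this section determines when its upper estimate is informative. Let $\mathcal H$ be a strong $P$-tensor.

**Case 1: $m=2$ or $n=1$.** If $m=2$, then $C_1(\mathcal H)$ is the minimum of the positive continuous function $\max_i x_i(\mathcal H\mathbf x)_i$ on the compact set $\|\mathbf x\|_\infty=1$. If $n=1$, it is the single entry of $\mathcal H$. In both situations $C_1(\mathcal H)>0$, and (3) holds as written.

**Case 2: $m\ge4$ and $n\ge2$.** Here the second inequality in (5) carries no information, and no other constant depending only on $\mathcal H$ does better.

**Theorem 3.2.** *Let $\mathcal H\in\mathbb R^{[m,n]}$ be a strong $P$-tensor with even $m\ge4$ and $n\ge2$. There is a vector $\mathbf b$ for which $E/\rho$ is unbounded in every neighborhood of the solution of TCP$(\mathcal H,\mathbf b)$. Consequently, $C_1(\mathcal H)=0$.*

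*Proof.* Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors, and let $f(\mathbf u)=(\mathcal H\mathbf u^p)_1$. Definition 2.1, applied to $\mathbf e_1$ and $\mathbf 0$, gives $f(\mathbf e_1)>0$. Choose

$$\mathbf b=(0,1,\dots,1)^\top-\mathcal H\mathbf e_1^p,$$

so that $\mathbf u_*=\mathbf e_1$ solves (1). For small $t>0$, put

$$\mathbf u=\lambda(\mathbf e_1+t\mathbf e_2),\qquad\lambda=\left(\frac{f(\mathbf e_1)}{f(\mathbf e_1+t\mathbf e_2)}\right)^{1/p}.$$

As $t\to0$, we have $\lambda\to1$ and $\mathbf u\to\mathbf u_*$. The first component of $\mathcal H\mathbf u^p+\mathbf b$ is zero, and the others tend to $1$. Thus, for small $t$, $\overline{\mathbf v}=\lambda t\,\mathbf e_2$ and $\rho=\lambda^pt^p$.

The entry of $\mathbf u^p-\mathbf u_*^p$ with index $(1,\dots,1,2)$ is $\lambda^pt$. Hence $E/\rho\ge t^{1-p}\to\infty$. Now (5) forces $C_1(\mathcal H)\le0$, and the reverse inequality was noted after Definition 2.1. ∎

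**Example 3.1.** The tensor in [4, Example 3.1] has $n=2$, $\mathcal H\mathbf u^3=\mathbf u^{[3]}$ and $\|\mathcal H\|_\infty=5$, and is assigned the value $C_1(\mathcal H)=1$ there. Take $\mathbf b=(-1,1)^\top$, $\mathbf u_*=(1,0)^\top$ and $\mathbf u=(1,0.1)^\top$. Then $E=0.1$ and $\rho=0.001$. With that value of $C_1(\mathcal H)$, the upper bound in (3) would read $0.1\le0.006$.

The last inequality in (6) still gives a solution-independent bound in Case 2. For this supplement only, we use the Łojasiewicz inequality [11, Corollary 2.6.7]:

*If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le c|f|$ on that set for some positive integer $N$ and some $c>0$.*

Hölder error bounds for polynomial complementarity problems are known; see Pham and Nguyen [12]. In the following version, the constants do not depend on $\mathbf b$.

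**Theorem 3.3.** *Let $\mathcal H$ be a strong $P$-tensor of even order. There are $K>0$ and $\theta\in(0,1)$, depending only on $\mathcal H$, such that for all $\mathbf b,\mathbf u\in\mathbb R^n$, with $\mathbf u_*$ the solution of TCP$(\mathcal H,\mathbf b)$,*

$$E\le K\max\big\{\rho,\ \rho^\theta\|\mathbf u\|_\infty^{p(1-\theta)}\big\}.$$

*Proof.* Apply the Łojasiewicz inequality to $\varphi$ and $g(\mathbf u,\mathbf w)=\|\mathbf u^p-\mathbf w^p\|_\infty$ on $[-1,1]^{2n}$. Since $g$ is bounded there, we may increase the exponent and obtain $g^{k+2}\le c\varphi$ with $k\ge1$. The functions $g$ and $\varphi$ are positively homogeneous of degrees $p$ and $2p$. Scaling therefore gives

$$g(\mathbf u,\mathbf w)^{k+2}\le c\,\max\{\|\mathbf u\|_\infty^p,\|\mathbf w\|_\infty^p\}^k\,\varphi(\mathbf u,\mathbf w)\qquad(\mathbf u,\mathbf w\in\mathbb R^n).$$

Assume $E>0$, take $\mathbf w=\mathbf u_*$, and put $s=\|\mathbf u\|_\infty^p$. The diagonal entries of $\mathbf u^p-\mathbf u_*^p$ show that $\|\mathbf u_*\|_\infty^p\le s+E$. By (6),

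$$E^{k+1}\le cL(s+E)^k\rho\le K\max\{s,E\}^k\rho,\qquad K:=\max\{1,2^kcL\}.$$

If $E\ge s$, then $E\le K\rho$. Otherwise $E\le K\rho^\theta s^{1-\theta}$ with $\theta=1/(k+1)$. ∎

## 4. Global error bounds for VTCP

The proof of Theorem 3.1 carries over to (2), even when the two orders differ. For a solution $\mathbf u_*$ and a trial vector $\mathbf u$, write $E_k=\|\mathbf u^{p_k}-\mathbf u_*^{p_k}\|_\infty$ and $\nu=\|\underline{\mathbf v}\|_\infty$.

**Theorem 4.1.** *Let $m_1,m_2$ be even, and let $\mathbf u_*$ solve VTCP$(\overline{\mathcal H},\overline{\mathbf b})$. Then every $\mathbf u\in\mathbb R^n$ satisfies*

$$\nu^{p_1}\le\|\mathcal H_1\|_\infty E_1\quad\text{or}\quad\nu^{p_2}\le\|\mathcal H_2\|_\infty E_2,\tag{7}$$

*and also*

$$C_2(\overline{\mathcal H})E_1\le\|\mathcal H_2\|_\infty\nu^{p_1}\quad\text{or}\quad C_2(\overline{\mathcal H})E_2\le\|\mathcal H_1\|_\infty\nu^{p_2}.\tag{8}$$

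*Proof.* Put $\mathbf x=\mathcal H_1(\mathbf u^{p_1}-\mathbf u_*^{p_1})$ and $\mathbf y=\mathcal H_2(\mathbf u^{p_2}-\mathbf u_*^{p_2})$. By (2),

$$\underline v_i=\min\{(a_i+x_i)^{1/p_1},(c_i+y_i)^{1/p_2}\}$$

with $a_i,c_i\ge0$ and $a_ic_i=0$. The roots are increasing, so the proof of Lemma 2.1 shows that $\underline v_i$ lies between $x_i^{1/p_1}$ and $y_i^{1/p_2}$. At an index with $|\underline v_i|=\nu$, we get $\nu^{p_1}\le|x_i|$ or $\nu^{p_2}\le|y_i|$. Together with (4), this proves (7).

If $x_iy_i>0$, the endpoint nearer to zero has modulus at most $\nu$, so $|x_i|\le\nu^{p_1}$ or $|y_i|\le\nu^{p_2}$. Bounding the other factor by (4), we obtain

$$C_2(\overline{\mathcal H})E_1E_2\le\max_i x_iy_i\le\max\big\{\nu^{p_1}\|\mathcal H_2\|_\infty E_2,\ \nu^{p_2}\|\mathcal H_1\|_\infty E_1\big\}.$$

If $\mathbf u\ne\mathbf u_*$, then $E_1,E_2>0$, and division gives (8). If $\mathbf u=\mathbf u_*$, then (8) is trivial. ∎

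For equal orders, the alternatives merge.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, suppose that $m_1=m_2=m$ and $C_2(\overline{\mathcal H})>0$. With $\overline L=\max\{\|\mathcal H_1\|_\infty,\|\mathcal H_2\|_\infty\}$,*

$$\frac{\|\underline{\mathbf v}\|_\infty^{m-1}}{\overline L}\le\|\mathbf u^{m-1}-\mathbf u_*^{m-1}\|_\infty\le\frac{\overline L}{C_2(\overline{\mathcal H})}\,\|\underline{\mathbf v}\|_\infty^{m-1}.$$

**Remark 4.1.** Statement (7) contains [4, Theorem 4.6]. When $C_2(\overline{\mathcal H})>0$, statement (8) and Corollary 4.1 sharpen [4, Theorems 4.5 and 4.7], since a sum of two terms is replaced by one of them.

Positivity does not follow from the strong $VP$ property, contrary to [4, Theorem 4.3]. For $\mathcal H$ as in Theorem 3.2, the pair $\{\mathcal I,\mathcal H\}$ is a strong $VP$-tensor with $C_2=C_1(\mathcal H)=0$. Unlike $C_1$, however, $C_2$ can be positive in order four and every dimension.

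**Example 4.1.** Let $|\cdot|$ be the Euclidean norm, and take $\mathcal H_1=\mathcal H_2=\mathcal H$ with $\mathcal H\mathbf u^3=|\mathbf u|^2\mathbf u$. For $S=|\mathbf u|^2+|\mathbf w|^2$,

$$(\mathbf u-\mathbf w)^\top\mathcal H(\mathbf u^3-\mathbf w^3)=\tfrac12S|\mathbf u-\mathbf w|^2+\tfrac12(|\mathbf u|^2-|\mathbf w|^2)^2.$$

The Cauchy–Schwarz inequality gives $\|\mathcal H(\mathbf u^3-\mathbf w^3)\|_\infty\ge S|\mathbf u-\mathbf w|/(2\sqrt n)$. Telescoping each entry gives

$$\|\mathbf u^3-\mathbf w^3\|_\infty\le(|\mathbf u|^2+|\mathbf u||\mathbf w|+|\mathbf w|^2)\,|\mathbf u-\mathbf w|\le\tfrac32S|\mathbf u-\mathbf w|.$$

Hence $C_2(\overline{\mathcal H})\ge1/(9n)$.

## 5. Conclusions

The two-sided estimates for even-order TCP and VTCP rest on the position of one number between two others. Its modulus is at most the larger of their moduli, which gives the lower bound. When their signs agree, its modulus is at least the smaller one, which gives the upper bound. Table 1 compares this with the earlier arguments.

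**Table 1.** Comparison of proofs.

| Method | Setting | Steps for the upper bound | Factor over $C_1(\mathcal H)$ |
|---|---|---|---|
| [5], [4] | matrices; even-order tensors | auxiliary pair, product expansion, cross terms | $1+\lVert\mathcal H\rVert_\infty$ |
| [8] | matrices | diagonal representation, invertibility, inverse-norm estimate | $\max\{1,\lVert\mathcal H\rVert_\infty\}$ |
| Theorem 3.1 | even-order tensors | the scalar comparison that also gives the lower bound | $\max\{1,\lVert\mathcal H\rVert_\infty\}$ |

For strong $P$-tensors of even order, a linear upper bound for $E$ in terms of $\rho$, with a factor depending only on the tensor, exists exactly when $m=2$ or $n=1$. Theorem 3.3 covers the remaining cases, although its constants are not explicit.
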